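# Almost linear integrality gaps for all small weight-independent relaxations of the min-weight vertex-stabilizer problem

Claude

*Autonomous unpublished manuscript*

**Abstract** A network bargaining game has a stable outcome exactly when the matching number of its graph equals the fractional matching number. The min-weight vertex-stabilizer problem asks for a cheapest set of players whose removal restores this property. Ahmadian, Hosseinzadeh and Sanità gave an LP relaxation with integrality gap at most $\gamma+1$, where $\gamma<n$ is the size of the Tutte-set of the $n$-vertex graph, and left open whether another formulation does much better. We show that none does, as long as it is small and its feasible region does not depend on the weights. There are graphs on which every such linear or semidefinite relaxation of polynomial size has gap at least $n/2^{O((\log\log n)^2)}$. For size $2^{n^\varepsilon}$, the bound is $n^{1-O(\varepsilon\log(1/\varepsilon))}$. These results need no complexity assumption, and they hold with maximum degree 3 and two distinct weights.

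**Mathematics Subject Classification** 05C70 · 68Q17 · 68W25 · 90C05 · 90C22 · 90C27 · 91A12

## 1 Introduction

Whether a game on a network has a good outcome often depends on a combinatorial property of the network. Two standard examples are the *cooperative matching games* of Shapley and Shubik [23] and the *network bargaining games* of Kleinberg and Tardos [15]. In both, the vertices of a graph $G=(V,E)$ are players and its edges are possible deals of unit value.

Let $\nu(G)$, $\nu_f(G)$ and $\tau(G)$ denote the matching number, the fractional matching number and the vertex cover number. Either game has a stable outcome if and only if $\nu(G)=\nu_f(G)$, and such a graph is called *stable*. Since $\nu\le\nu_f\le\tau$, every *König–Egerváry* graph, that is, every graph with $\nu=\tau$, is stable.

An unstable game can be repaired by blocking players. A set $S\subseteq V$ is a *vertex-stabilizer* if $G\setminus S$ is stable. Ahmadian, Hosseinzadeh and Sanità [1], and independently Ito et al. [14], showed that a smallest one can be found in polynomial time, while the following variant is NP-hard.

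**Min-weight vertex-stabilizer:** *For a graph $G$ and weights $w\in\mathbb R^V_{\ge0}$, compute a vertex-stabilizer of least total weight $\mathrm{OPT}(w)$.*

The authors of [1] obtain a $(\gamma+1)$-approximation by LP rounding, where $\gamma$ is the size of the Tutte-set in the Edmonds–Gallai decomposition of $G$. They also show that their LP has integrality gap $\Omega(\gamma)$, and conclude that progress requires another formulation or another approach. A gap example for one LP leaves a lot of room: one could add cutting planes or auxiliary variables, or pass to semidefinite programming. The following definition covers all of these options.

**Definition 1** A *relaxation of size $r$* for $G$ is a set
$$Q=\{z\in\mathbb R^V:\ \exists u\text{ with }(z,u)\in\mathcal A\text{ and }A(z,u)\succeq0\}$$
that contains the incidence vector of every inclusion-wise minimal vertex-stabilizer. Here $\mathcal A$ is an affine subspace and $A$ is an affine map into the symmetric $r\times r$ matrices. The relaxation has *integrality gap at least $\rho$* if $\inf_{z\in Q}w^\top z\le \mathrm{OPT}(w)/\rho$ for some $w\ge0$ with $\mathrm{OPT}(w)>0$.

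An LP with $r$ inequalities is the case of diagonal $A$. The set $Q$ may depend on $G$ in any way, and need not be efficiently constructible, but it is fixed before the weights are known. The LP of [1] gives a relaxation of polynomial size with gap at most $\gamma+1\le n$: write its Hall-type constraints with flow variables, and the variable of each shrunken component as the sum of the variables of its vertices.

**Our results and techniques** We prove that the LP of [1] is nearly optimal in this model. All logarithms are to base 2.

**Theorem 1** *There is a constant $c$ such that, for all integers $n,s\ge2$ with $\log n\le s\le n^{1/c}$, there are an $n$-vertex graph $G$ and an integer $W\le n$ with the following properties. The graph has maximum degree 3 and becomes bipartite after the removal of one edge. Every relaxation for $G$ of size at most $2^s$ has integrality gap at least*
$$\frac{n}{s^{\,c\log(\log n/\log s)}},$$
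*already for weights in $\{1,W\}$.*

Taking $s=\lceil\log^2n\rceil$ and $s=\lceil n^\varepsilon\rceil$ gives the two main cases.

**Corollary 1** *For all large $n$, there is an $n$-vertex graph on which every relaxation of size at most $n^{\log n}$ has gap at least $n/2^{O((\log\log n)^2)}$. For every small fixed $\varepsilon>0$ and all large $n$, there is one on which every relaxation of size at most $2^{n^\varepsilon}$ has gap at least $n^{1-O(\varepsilon\log(1/\varepsilon))}$.*

In particular, the second bound holds after $n^{\varepsilon/2}$ rounds of the Sherali–Adams or Lasserre hierarchy applied to the LP of [1]. The same bounds hold for weighted vertex deletion to König–Egerváry graphs (Corollary 2). Our results do not cover arbitrary algorithms, or formulations built after seeing the weights. We leave open whether the factor $2^{O((\log\log n)^2)}$ can be lowered to a polylogarithm.

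In our instances, the weights encode a random constraint satisfaction problem with few constraints and large alphabets. A satisfying assignment would give a small set violating Hall's condition, and hence a cheap vertex-stabilizer, whereas a random instance has only large violators. We show in Sect. 2 that a small relaxation cannot certify even an exponentially small lower bound on the number of violated constraints (Theorem 2).

A single gadget of this kind only gives a gap that is a small power of $n$. In Sect. 3 we arrange gadgets of decreasing size in $O(\log\log n)$ levels, and connect each level to all later ones by expanders. On a logarithmic scale, each level closes a constant fraction of the distance between the optimum and $n$, while the relaxed value grows only by a factor $O(s)$. Section 4 combines the two parts.

**Related works** Stabilization by edge removal was studied by Bock et al. [5], and stabilization of edge-weighted graphs by Koh and Sanità [16]. Gerstbrein, Sanità and Verberk [12] prove NP-hardness of $n^{1-\varepsilon}$-approximation for vertex-stabilizers in *capacitated* games. All capacities in our instances are one. Mishra et al. [20] give an $O(\log n\log\log n)$-approximation for unweighted vertex deletion to König–Egerváry graphs. We know of no published lower bound for arbitrary formulations of a stabilizer problem.

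Lower bounds for arbitrary formulations rest on the factorization method of Yannakakis [25] and its semidefinite version [11,13]. Braverman and Moitra [6] obtain an $n^{1-\varepsilon}$ gap for LP formulations of clique. Bazzi et al. [4] treat vertex cover in the model used here, with a fixed graph and varying weights. Kothari, Meka and Raghavendra [18] and Brown-Cohen and Raghavendra [8] prove weakly exponential LP bounds for constraint satisfaction. Like [8], we truncate a planted distribution, following the pseudo-calibration method of [3].

Lee, Raghavendra and Steurer [19] introduced the idea of replacing semidefinite factors by squares of low degree. Exponential semidefinite lower bounds were recently proved for matchings [21] and for constraint satisfaction [17,26]. Lemma 3 belongs to this line of ideas, and we claim no priority for it. We prove the version we need, with large alphabets and exponentially small error.

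Our construction also uses three known ideas. Dense subgraphs are encoded as Hall violators in the NP-hardness proof for the girth of a transversal matroid (see [2]). Expanders force a cascade of essential vertices in the gap example of [1]. Planted instances are layered for monotone circuits by Charikar, Naamad and Wirth [9]; for such circuits, Chlamtáč, Makarychev and Vakilian [10] sketch an almost linear gap for one specific hierarchy.

## 2 Semidefinite factorizations

A *factorization of size $r$* of a matrix $M$ is a representation $M_{ab}=\operatorname{Tr}(F_a\Gamma_b)$ with positive semidefinite (psd) $r\times r$ matrices $F_a$ and $\Gamma_b$. Sizes add when matrices are added, and a nonnegative matrix of rank one has a factorization of size 1. The next two lemmas are standard.

**Lemma 1** [11,13] *Let $Q$ be a relaxation of size $r$. Given inequalities $w_a^\top z\ge\beta$ valid for $Q$ and points $z_b\in Q$, the matrix $(w_a^\top z_b-\beta)$ has a factorization of size at most $r+1$.*

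*Proof* Take a feasible point at which $A(z,u)$ has maximum rank, and let $U$ be the range of this matrix. Every feasible matrix has its range in $U$, since otherwise averaging would increase the rank. Add this linear condition to $\mathcal A$ and compress $A$ to $U$. The system is now strictly feasible. Conic duality gives $F_a\succeq0$ and $c_a\ge0$ with $w_a^\top z-\beta=\operatorname{Tr}(F_aA(z,u))+c_a$ on $\mathcal A$. □

**Lemma 2** (cf. [7]) *If a finite matrix with entries at most $m$ has a factorization of size $r$, then it has one of size at most $r$ with $\Gamma_b\preceq \mathrm{Id}$ and $\operatorname{Tr}F_a\le rm$.*

*Proof* Compress all factors to the span of the ranges of the $\Gamma_b$. Let $\Sigma\succ0$ maximize the determinant over the convex hull of the $\Gamma_b$. First-order optimality gives $\operatorname{Tr}(\Sigma^{-1}\Gamma_b)\le r$. Also $\operatorname{Tr}(F_a\Sigma)\le m$, as this is an average of entries. Now use the factors $r\Sigma^{1/2}F_a\Sigma^{1/2}$ and $\Sigma^{-1/2}\Gamma_b\Sigma^{-1/2}/r$. □

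### 2.1 Random lists

Fix integers $d,m$ with $20\le d\le m-2$. For each $i\in[m]$, fix a finite set $Y_i$, a number $\omega_i$ and an integer $k_i$ such that
$$1\le\omega_i\le|Y_i|\le2^d,\qquad k_i\ge m^{14}\omega_i^2. \tag{1}$$
Write $\omega_T=\prod_{i\in T}\omega_i$. Let $\Lambda=(\Lambda_1,\dots,\Lambda_m)$, where $\Lambda_i$ is a list of $k_i$ uniformly random elements of $Y_i$, and all entries are independent. For $x\in\prod_iY_i$, put
$$\operatorname{viol}(\Lambda,x)=|\{i:x_i\notin\Lambda_i\}|.$$

**Theorem 2** *Assume (1). Let $x$ be a random element of $\prod_iY_i$, independent of $\Lambda$, such that*
$$\Pr[x_T=y_T]\le\prod_{i\in T}\frac{\omega_i}{|Y_i|}\qquad\text{for all }y_T\text{ and all }T\subseteq[m]\text{ with }|T|\le d+1. \tag{2}$$
*Let $\Pr[\Lambda\in\mathcal G]\ge1/2$ and $\eta\ge2^{-d}$. Then the matrix $\operatorname{viol}(\Lambda,x)-\eta$, with rows indexed by $\mathcal G$ and columns by the support of $x$, has no factorization of size at most $2^{d+2}$.*

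The proof plants part of $x$ in the lists. For $y\in Y_i$, let $\Lambda_i^y$ be the list obtained by overwriting a uniformly random position of $\Lambda_i$ with $y$. Define $\Lambda^{y_T}$ by doing this independently for each $i\in T$. Expectations over $y$ or $y_T$ are always uniform.

We use two known inequalities, in which $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|_1$ is the trace norm.

**Proposition 1** (i) [22] *For psd matrices, $\|K_1^{1/2}-K_2^{1/2}\|_2^2\le\|K_1-K_2\|_1$.*

(ii) [24, Theorem 1.3] *Let $D$ be the average of $k$ independent symmetric $N\times N$ random matrices, each of mean zero and operator norm at most 2. Then $\Pr[\lambda_{\max}(D)\ge\varepsilon]\le Ne^{-k\varepsilon^2/32}$ for all $\varepsilon>0$.*

The next lemma says that, after planting, a psd-valued function has a square root whose terms decay with the number of planted elements they involve. Put $\lambda_i=m^4\omega_i$ and $\lambda_I=\prod_{i\in I}\lambda_i$.

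**Lemma 3** *Assume (1). For every $\Lambda$, let $F(\Lambda)$ be a psd matrix of order $r\le2^m$ and trace at most $R$. Then there are matrices $\Phi_I(y_I)$, for $I\subseteq[m]$, all of the same shape, such that*

(a) *for all $T$ and $y_T$, we have $\mathbb E\,F(\Lambda^{y_T})=\Phi^\top\Phi$ with $\Phi=\sum_{I\subseteq T}\Phi_I(y_I)$;*

(b) $\sum_I\lambda_I\,\mathbb E_{y_I}\|\Phi_I(y_I)\|_2^2\le5R$.

*Proof* We eliminate the lists one at a time. Let $K$ be a psd-valued function of the single list $\Lambda_i$, of order $N$ and with trace at most $R'$. Put $K_*=\mathbb E K(\Lambda_i)$ and $K_y=\mathbb E K(\Lambda_i^y)$. Let $J$ be the block row consisting of
$$J_*=K_*^{1/2},\qquad J_y=\sqrt{\lambda_i/|Y_i|}\,\big(K_y^{1/2}-K_*^{1/2}\big)\quad(y\in Y_i),$$
and set $K'=J^\top J$. In $\mathbb R^{Y_i\cup\{*\}}$, let $\xi_*=e_*$ and $\xi_y=e_*+\sqrt{|Y_i|/\lambda_i}\,e_y$. Then
$$(\mathrm{Id}\otimes\xi_y)^\top K'(\mathrm{Id}\otimes\xi_y)=K_y\qquad\text{for all }y\in Y_i\cup\{*\}. \tag{3}$$
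By Proposition 1(i),
$$\operatorname{Tr}K'\le\operatorname{Tr}K_*+\lambda_i\,\mathbb E_y\|K_y-K_*\|_1. \tag{4}$$
In particular, $\operatorname{Tr}K'\le(1+2\lambda_i)R'\le4^mR'$.

For a sharper bound, choose symmetric matrices $Z_y$ of operator norm at most 1 with $\|K_y-K_*\|_1=\operatorname{Tr}(Z_y(K_y-K_*))$. The pair $(y,\Lambda_i^y)$ is distributed as a random entry of $\Lambda_i$ together with $\Lambda_i$. Hence
$$\mathbb E_y\|K_y-K_*\|_1=\mathbb E\operatorname{Tr}(K(\Lambda_i)D),\qquad D=\frac1{k_i}\sum_{j=1}^{k_i}\big(Z_{\Lambda_i(j)}-\mathbb E_yZ_y\big).$$
Apply Proposition 1(ii) with $\varepsilon=1/(m\lambda_i)$, and note that $k_i\varepsilon^2\ge m^4$. Since $\lambda_{\max}(D)\le2$ always, (4) gives
$$\operatorname{Tr}K'\le(1+1/m)\operatorname{Tr}K_*+2\lambda_iR'Ne^{-m^4/32}. \tag{5}$$

Now start with $K^{(0)}=F$. For each fixed value of $\Lambda_{i+1},\dots,\Lambda_m$, apply this step to $K^{(i-1)}$ as a function of $\Lambda_i$, and call the result $K^{(i)}$. At step $i$ we have $N\le2^{m^2}$, and we may take $R'=4^{m(i-1)}R$. The last term of (5) is therefore at most $8^{m^2}e^{-m^4/32}R\le R/m$. So the numbers $t_i=\mathbb E\operatorname{Tr}K^{(i)}$ satisfy
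$$t_i+R\le(1+1/m)(t_{i-1}+R).$$
The matrix $K^{(m)}$ is constant, and its trace is at most $(2e-1)R\le5R$.

Extend each partial tuple $y_T$ by $*$ outside $T$. Since the vectors $\xi_y$ do not depend on the lists, repeated use of (3) shows that $\mathbb EF(\Lambda^{y_T})=\Phi^\top\Phi$ for
$$\Phi=(K^{(m)})^{1/2}(\mathrm{Id}\otimes\xi_{y_1}\otimes\dots\otimes\xi_{y_m}).$$
Expanding the tensor product gives (a) with
$$\Phi_I(y_I)=\Big(\prod_{i\in I}\sqrt{|Y_i|/\lambda_i}\Big)(K^{(m)})^{1/2}(\mathrm{Id}\otimes e_{y_I}),$$
where $e_{y_I}$ is the basis vector indexed by the extension of $y_I$. The sum in (b) then equals $\operatorname{Tr}K^{(m)}$. □

*Proof of Theorem 2* Suppose that $\operatorname{viol}(\Lambda,x)-\eta=\operatorname{Tr}(F(\Lambda)\Gamma(x))$ is a factorization of size at most $2^{d+2}$. By Lemma 2, we may assume that $\Gamma(x)\preceq\mathrm{Id}$ and $\operatorname{Tr}F(\Lambda)\le R:=2^{d+2}m$. Set $F=0$ outside $\mathcal G$. For $T\subseteq[m]$, define
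$$f(T)=\mathbb E\operatorname{Tr}\big(F(\Lambda^{x_T})\Gamma(x)\big),\qquad a(T)=\Pr[\Lambda^{x_T}\in\mathcal G],$$
$$u_i(T)=\Pr\big[\Lambda^{x_T}\in\mathcal G\text{ and }x_i\notin(\Lambda^{x_T})_i\big].$$
Then $f=\sum_iu_i-\eta a$. We apply to this identity the linear functional
$$\mathcal Lf=\sum_{|T|\le d}\Delta_Tf,\qquad\text{where }\Delta_Tf=\sum_{I\subseteq T}(-1)^{|T\setminus I|}f(I).$$
It extrapolates from planting at most $d$ coordinates of $x$ to planting all of them.

**Claim** $\mathcal Lf\ge-R(2/m)^d$.

Apply Lemma 3, and put $v_I=\Phi_I(x_I)\Gamma(x)^{1/2}$. View these as vectors with inner product $\langle v,v'\rangle=\mathbb E_x\operatorname{Tr}(v^\top v')$. By (a), $f(T)=\|\sum_{I\subseteq T}v_I\|^2$. Möbius inversion gives
$$\Delta_Tf=\sum_{I\cup I'=T}\langle v_I,v_{I'}\rangle .$$
By (b) and (2), $\|v_I\|^2\le5Rm^{-4|I|}$ whenever $|I|\le d$.

The number $\mathcal Lf$ differs from $\|\sum_{|I|\le d}v_I\|^2\ge0$ only by the terms with $|I|,|I'|\le d$ and $|I\cup I'|>d$. At most $(2m)^j$ pairs have $|I|+|I'|=j$. Therefore
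$$\mathcal Lf\ge-5R\sum_{j>d}(2/m)^j\ge-R(2/m)^d .$$

**Claim** $\mathcal La\ge1/4$, and $\mathcal Lu_i\le2^dm^{-6d}$ for every $i$.

For a function $\psi(\Lambda)$ with values in $[0,1]$, let
$$D_T\psi(y_T)=\sum_{I\subseteq T}(-1)^{|T\setminus I|}\,\mathbb E\,\psi(\Lambda^{y_I}).$$
The operator $D_T$ is a tensor product over the lists. For $i\notin T$, its factor is the expectation. For $i\in T$, the adjoint of its factor sends $\varphi\in L^2(Y_i)$ to $\frac1{k_i}\sum_j(\varphi(\Lambda_i(j))-\mathbb E\varphi)$, so by independence this factor has norm at most $k_i^{-1/2}$. Consequently,
$$\mathbb E_{y_T}|D_T\psi(y_T)|\le\prod_{i\in T}k_i^{-1/2}\le m^{-7|T|}/\omega_T. \tag{6}$$

Take $\psi=\mathbf 1_{\mathcal G}$. Then (2) and (6) give $|\Delta_Ta|\le m^{-7|T|}$ for $|T|\le d$. Hence $\mathcal La\ge\frac12-\sum_{j\ge1}m^{-6j}\ge\frac14$.

Next, let $i\notin T$ and $|T|\le d$. Apply (2) to $T\cup\{i\}$, and (6) to each function $\mathbf 1[\Lambda\in\mathcal G,\ y_i\notin\Lambda_i]$. This gives $|\Delta_Tu_i|\le\omega_im^{-7|T|}$. Since $u_i$ vanishes on sets containing $i$, we have $\Delta_{T\cup\{i\}}u_i=-\Delta_Tu_i$. All terms of $\mathcal Lu_i$ therefore cancel, except those with $|T|=d$ and $i\notin T$. There are at most $m^d$ of these, and the claim follows.

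The two claims give
$$\eta\le4\big(m2^dm^{-6d}+R(2/m)^d\big)\le20m(4/m)^d.$$
As $m\ge22$ and $d\ge20$, this is less than $2^{-d}$, a contradiction. □

## 3 The instances

Let $c=10^5$, and let $n,s$ be as in Theorem 1. Note that $s\ge\log n\ge c\log s\ge10^5$.

### 3.1 Construction of the graph

We start with a routine existence statement for expanders.

**Lemma 4** *For integers $a\ge b\ge6$, there is a family of $a$ six-element subsets of $[b]$ in which any $t\le b^2/(5000a)$ members cover at least $4t$ points.*

*Proof* Choose the sets independently and uniformly. For a given $t\ge1$ in this range, the property fails with probability at most
$$\binom at\binom b{4t}\Big(\frac{4t}b\Big)^{6t}\le\Big(\frac{16e^5at}{b^2}\Big)^t<2^{-t}.$$
These probabilities sum to less than 1. □

Apply the lemma with $b=10^4(s+1)$ and $a=b+1$. Let $X$ be a minimal subfamily that covers fewer points than it has members. Put $h=|X|$, and let $P$ be the set of covered points. By expansion, minimality and Hall's theorem:

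- any $t\le s+1$ members of $X$ cover at least $4t$ points, and $s+2\le h\le s^2$;
- $|P|=h-1$, and all but one of the members of $X$ can be matched to distinct points that they contain.

**Gadgets.** A *gadget with parameter $g$* has a *root*, a *label vertex* for every pair in $P\times[g^8]$, and a *choice vertex* $(e,y)$ for every $e\in X$ and every map $y:e\to[g^8]$. The vertex $(e,y)$ is adjacent to the root, to the six label vertices $(j,y(j))$ with $j\in e$, and to two private *leaves*. A gadget has $hg^{48}$ choice vertices.

**Levels.** Let $W_0=1$. For $\ell=1,2,\dots$, put
$$g_\ell=\big\lfloor(n/W_{\ell-1})^{1/100}\big\rfloor,\qquad W_\ell=g_\ell W_{\ell-1},$$
for as long as $g_\ell\ge s^{42}$. Let $L\ge1$ be the last such index, and set $W=W_L$.

Since $g_\ell\ge(n/W_{\ell-1})^{1/200}$, each step multiplies $\log(n/W_\ell)$ by at most $1-1/200$. The stopping rule gives $n/W_{L-1}\ge s^{4200}>n/W_L$. It follows that
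$$n/s^{4200}<W\le n,\qquad L\le200\log(\log n/\log s),\qquad L\le\log n\le s. \tag{7}$$

Level 1 consists of one gadget with parameter $g_1$, whose root we call $v_0$. For $\ell\ge2$, level $\ell$ consists of $N_\ell=\lceil n/g_\ell^{49}\rceil$ gadgets with parameter $g_\ell$. The total number of choice vertices is at most $\sum_\ell2nh/g_\ell\le2n/s^{39}$.

**Links.** For each $\ell\ge2$, apply Lemma 4 with $a=n$ and $b=N_\ell$. Give each choice vertex of the levels $1,\dots,\ell-1$ its own member of this family, and join it to the corresponding six roots of level $\ell$. Since
$$N_\ell^2/(5000n)\ge n/g_\ell^{99}\ge W_\ell,$$
we obtain:

(E) *Any $t\le W_\ell$ choice vertices from the levels before $\ell$ are adjacent to at least $4t$ roots of level $\ell$.*

Call the resulting graph $H$. It is bipartite, with the set $C$ of choice vertices on one side and the set $B$ of all other vertices on the other. Finally, obtain $G_0$ from $H$ by adding two vertices that form a triangle with $v_0$. Each choice vertex has degree at most $6L+3\le9s$, so $G_0$ has at most $n/6$ edges. It has no isolated vertices.

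### 3.2 Vertex-stabilizers of the graph

Let $S$ be a set of leaves. We call $A\subseteq C$ a *support* of $S$ if its neighborhood $N(A)$ in $H\setminus S$ contains $v_0$ and can be matched into $A$.

**Lemma 5** *Let $S$ be a set of leaves. If $G_0\setminus S$ is stable, then $S$ has a support. If $S$ has a support, then $G_0\setminus S$ is a König–Egerváry graph.*

*Proof* Put $H'=H\setminus S$. A matching uses at most one edge of the triangle, and the edge opposite $v_0$ can be added to any matching of $H'$. Thus $\nu(G_0\setminus S)=\nu(H')+1$.

Suppose that $G_0\setminus S$ is stable. No maximum matching of $H'$ exposes $v_0$, since adding the value $\frac12$ on each triangle edge would give a fractional matching of value $\nu(H')+\frac32$. By König's theorem applied to $H'\setminus v_0$, some minimum vertex cover $Z$ of $H'$ contains $v_0$. A maximum matching of $H'$ matches $Z\cap B$ into $A=C\setminus Z$, and hence $N(A)=Z\cap B$. So $A$ is a support.

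Conversely, let $A$ be a support, and suppose that a maximum matching of $H'$ exposes $v_0$. Fewer than $|N(A)|$ of its edges meet $N(A)$, and these include all of its edges at $A$. Replacing them by a matching of $N(A)$ into $A$ gives a larger matching, which is impossible. Hence $H'\setminus v_0$ has a vertex cover of size $\nu(H')-1$. Adding $v_0$ and one other triangle vertex gives a cover of $G_0\setminus S$ of size $\nu(H')+1$. □

We now set up the data for Theorem 2. Let $d=s$ and $m=hL$, so that $s+2\le m\le s^3$. Identify $[m]$ with the pairs $i=(\ell,e)$, where $\ell\in[L]$ and $e\in X$. Put
$$Y_i=[g_\ell^8]^e,\qquad\omega_i=g_\ell^{16},\qquad k_i=g_\ell^{33}.$$
Condition (1) holds because $|Y_i|=g_\ell^{48}\le n\le2^s$ and $g_\ell\ge s^{42}\ge m^{14}$.

Choose independent uniform maps $\phi_\ell:P\to[g_\ell^8]$, and let $x_{(\ell,e)}$ be the restriction of $\phi_\ell$ to $e$. Prescribing $t\le s+1$ coordinates of $x$ at level $\ell$ prescribes at least $4t$ values of $\phi_\ell$. This has probability at most $g_\ell^{-32t}$, so (2) holds.

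**Lemma 6** *For every $x$ in the support of this distribution, there is a set $S_x$ of at most $2s^{3L}$ leaves such that $G_0\setminus S_x$ is a König–Egerváry graph. Every leaf of $S_x$ at level $\ell$ is attached to a choice vertex of the form $(e,x_{(\ell,e)})$.*

*Proof* We go through the levels in order. The gadget of level 1 is *active*. In each active gadget of level $\ell$, select the $h$ vertices $(e,x_{(\ell,e)})$. A gadget of a later level is active if its root is adjacent to a selected vertex of an earlier level. Let $A$ be the set of selected vertices, and let $S_x$ consist of their leaves.

Each level multiplies the number of vertices selected so far by at most $1+6h\le s^3$. Thus $|A|\le s^{3L}$.

In $H\setminus S_x$, the set $N(A)$ consists of the root and the $h-1$ label vertices $(j,\phi_\ell(j))$ of each active gadget. By the choice of $X$, these label vertices can be matched to $h-1$ of the selected vertices of the gadget. The root is matched to the remaining one. Hence $A$ is a support of $S_x$, and Lemma 5 applies. □

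### 3.3 The weights

Given the lists $\Lambda$, call a choice vertex $(e,y)$ of level $\ell$ *listed* if $y\in\Lambda_{(\ell,e)}$. The weight function $w_\Lambda$ assigns 1 to the leaves of listed vertices, and $W$ to every other vertex.

We call $\Lambda$ *good* if, in every gadget of every level $\ell$, any $t\le g_\ell$ listed vertices are adjacent to at least $t$ label vertices.

**Lemma 7** *The lists are good with probability at least $1/2$.*

*Proof* All gadgets of a level have the same listed vertices, so consider one gadget, with parameter $g$. Suppose that $t\le g$ choice vertices have fewer than $t$ label neighbors. There are at most $(hg^8)^t$ possibilities for the set of these neighbors. At most $ht^6$ choice vertices have all their label neighbors in a given such set. Any $t$ distinct choice vertices are all listed with probability at most $(g^{33}/g^{48})^t$. The failure probability for this level is therefore at most
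$$\sum_{t=1}^{g}\big(hg^8\cdot hg^6\cdot g^{-15}\big)^t\le2h^2/g.$$
Summing over the levels gives at most $2Lh^2/s^{42}<1/2$. □

**Lemma 8** *If $\Lambda$ is good, then every vertex-stabilizer $S$ of $G_0$ has $w_\Lambda(S)\ge W$.*

*Proof* Suppose that $w_\Lambda(S)<W$. Then $S$ consists of fewer than $W$ leaves of listed vertices. By Lemma 5 it has a support $A$. Let $M$ be a matching of $N(A)$ into $A$. The two leaves of a vertex of $A$ cannot both be matched, so one of them lies in $S$. Hence all vertices of $A$ are listed, and $|A|<W$.

Call a gadget *served* if $M$ matches its root to one of its own choice vertices. Let $A'$ be the part of $A$ in a served gadget of level $\ell$. The root and all label neighbors of $A'$ are matched into $A'$, so $A'$ has fewer than $|A'|$ label neighbors. Since $\Lambda$ is good, $|A'|>g_\ell$.

Let $a_\ell$ be the number of vertices of $A$ in levels $1,\dots,\ell$. We show by induction that $a_\ell\ge W_\ell$. The gadget of level 1 is served, because $v_0$ has no neighbors in $H$ outside it. So $a_1\ge W_1$.

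Let $\ell\ge2$. If $a_{\ell-1}\ge W_\ell$, there is nothing to prove. Otherwise, by (E), the set $N(A)$ contains at least $4a_{\ell-1}$ roots of level $\ell$. At most $a_{\ell-1}$ of them are matched to earlier levels, and the others belong to served gadgets. Therefore $a_\ell\ge g_\ell a_{\ell-1}\ge W_\ell$.

For $\ell=L$ we get $|A|\ge W$, a contradiction. □

### 3.4 Reducing the degree

To *split* a vertex $v$, replace it by a path $v',t,v''$, and distribute the edges of $v$ arbitrarily between $v'$ and $v''$.

**Lemma 9** *A split increases $\nu$ and $\nu_f$ by exactly 1, and $\tau$ by at most 1.*

*Proof* Given values on the old edges, let $a$ and $b$ be their totals at $v'$ and $v''$. A fractional matching of the old graph has $a+b\le1$. It extends to the new graph by the values $1-a$ on $tv'$ and $a$ on $tv''$.

Conversely, a fractional matching of the new graph has total value at most $\min\{1,2-a-b\}$ on the two new edges. Discard them, and if $a+b>1$, lower the values at $v$ by a total of $a+b-1$. This loses at most 1. Both transformations can be carried out integrally on integral matchings.

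Finally, in a vertex cover, replace $v$ by $v',v''$ if it is present, and add $t$ otherwise. □

While there is a vertex of degree at least 4, split it so that $v'$ receives two of its edges. Each split adds two vertices and lowers $\sum_v\max\{\deg v-3,0\}$ by one. Starting from $G_0$, we reach a graph of maximum degree 3 with at most $6|E(G_0)|\le n$ vertices. Add isolated vertices to obtain the graph $G$ on $n$ vertices, and give every new vertex weight $W$.

Splits preserve bipartiteness, so $G$ becomes bipartite once the triangle edge opposite $v_0$ is removed. Leaves are never split. Thus, for a set $S$ of leaves, $G\setminus S$ arises from $G_0\setminus S$ by splits and by adding isolated vertices. Since any set of weight less than $W$ consists of leaves, Lemma 9 shows that Lemmas 6 and 8 also hold for $G$.

## 4 Integrality gap

*Proof of Theorem 1* Let $Q$ be a relaxation for $G$ of size at most $2^s$, and put $\kappa=s^{3L}$.

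**Claim** *There is a good $\Lambda$ with $\inf_{z\in Q}w_\Lambda^\top z<4\kappa$.*

Suppose not. For every $x$, choose a minimal vertex-stabilizer $S'_x\subseteq S_x$. By Lemma 1, the matrix
$$M(\Lambda,x)=w_\Lambda(S'_x)-4\kappa,$$
with rows indexed by the good $\Lambda$, has a factorization of size at most $2^s+1$.

For $i=(\ell,e)$, let $\sigma_i(x)$ count the leaves of $S'_x$ that are attached to copies of $(e,x_i)$ in level $\ell$. By Lemma 6, we have $\sigma_i(x)\le|S'_x|\le2\kappa$ and
$$w_\Lambda(S'_x)=|S'_x|+(W-1)\sum_i\sigma_i(x)\,\mathbf 1[x_i\notin\Lambda_i].$$
Therefore
$$
\begin{aligned}
2\kappa W\Big(\operatorname{viol}(\Lambda,x)-\frac1W\Big)={}&M(\Lambda,x)+\big(2\kappa-|S'_x|\big)\\
&+\sum_i\sum_{y\in Y_i}\mathbf 1[y\notin\Lambda_i]\cdot\mathbf 1[x_i=y]\big(2\kappa W-(W-1)\sigma_i(x)\big).
\end{aligned}
$$
Apart from $M$, the right-hand side is a sum of at most $1+\sum_i|Y_i|\le1+n$ nonnegative matrices of rank at most one. So $\operatorname{viol}(\Lambda,x)-1/W$ has a factorization of size at most $2^s+n+2\le2^{s+2}$. By Lemma 7, and since $1/W\ge2^{-s}$, this contradicts Theorem 2. The claim follows.

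For this $\Lambda$, Lemma 8 gives $\mathrm{OPT}(w_\Lambda)\ge W$. By (7), the integrality gap is at least
$$\frac W{4\kappa}\ge\frac n{4s^{4200+3L}}\ge\frac n{s^{\,c\log(\log n/\log s)}}.\qquad\square$$

**Corollary 2** *Theorem 1 remains true if vertex-stabilizers are replaced, both in the objective and in Definition 1, by the sets whose removal leaves a König–Egerváry graph.*

*Proof* Every such set is a vertex-stabilizer, so Lemma 8 applies to it. By Lemma 6, each $S_x$ is such a set. The proof of Theorem 1 now goes through with $S'_x\subseteq S_x$ a minimal set of this kind. □

## References

1. Ahmadian, S., Hosseinzadeh, H., Sanità, L.: Stabilizing network bargaining games by blocking players. Math. Program., Ser. B (2017). doi:10.1007/s10107-017-1177-9
2. Alexeev, B., Cahill, J., Mixon, D.G.: Full spark frames. arXiv:1110.3548 (2011)
3. Barak, B., Hopkins, S.B., Kelner, J., Kothari, P.K., Moitra, A., Potechin, A.: A nearly tight sum-of-squares lower bound for the planted clique problem. Proc. FOCS (2016)
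4. Bazzi, A., Fiorini, S., Pokutta, S., Svensson, O.: No small linear program approximates vertex cover within a factor $2-\epsilon$. arXiv:1503.00753 (2015)
5. Bock, A., Chandrasekaran, K., Könemann, J., Peis, B., Sanità, L.: Finding small stabilizers for unstable graphs. Math. Program. **154**, 173–196 (2015)
6. Braverman, M., Moitra, A.: An information complexity approach to extended formulations. Proc. STOC (2013)
7. Briët, J., Dadush, D., Pokutta, S.: On the existence of 0/1 polytopes with high semidefinite extension complexity. Math. Program. **153** (2015)
8. Brown-Cohen, J., Raghavendra, P.: Extended formulation lower bounds for refuting random CSPs. arXiv:1911.02911 (2019)
9. Charikar, M., Naamad, Y., Wirth, A.: On approximating target set selection. Proc. APPROX (2016)
10. Chlamtáč, E., Makarychev, Y., Vakilian, A.: Approximating red-blue set cover and minimum monotone satisfying assignment. arXiv:2302.00213 (2023)
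11. Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., de Wolf, R.: Exponential lower bounds for polytopes in combinatorial optimization. J. ACM **62** (2015)
12. Gerstbrein, M., Sanità, L., Verberk, L.: Stabilization of capacitated matching games. arXiv:2211.12179 (2022)
13. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)
14. Ito, T., Kakimura, N., Kamiyama, N., Kobayashi, Y., Okamoto, Y.: Efficient stabilization of cooperative matching games. Theor. Comput. Sci. (2017). doi:10.1016/j.tcs.2017.03.020
15. Kleinberg, J., Tardos, É.: Balanced outcomes in social exchange networks. Proc. STOC, 295–304 (2008)
16. Koh, Z.K., Sanità, L.: Stabilizing weighted graphs. arXiv:1709.01982 (2017)
17. Kothari, P.K., Lin, A.D.: Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300 (2026)
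18. Kothari, P.K., Meka, R., Raghavendra, P.: Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. arXiv:1610.02704 (2016)
19. Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. Proc. STOC (2015)
20. Mishra, S., Raman, V., Saurabh, S., Sikdar, S., Subramanian, C.: The complexity of König subgraph problems and above-guarantee vertex cover. Algorithmica **61**, 857–881 (2011)
21. OpenAI: Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math (2026)
22. Powers, R.T., Størmer, E.: Free states of the canonical anticommutation relations. Commun. Math. Phys. **16**, 1–33 (1970)
23. Shapley, L.S., Shubik, M.: The assignment game I: the core. Int. J. Game Theory **1**, 111–130 (1971)
24. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. **12**, 389–434 (2012)
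25. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. **43**, 441–466 (1991)
26. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578 (2026)
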